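\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{nota}{Notation}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}

\begin{center}
\textbf{\large A short convergence proof for the randomized inertial\\
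block-coordinate fixed point algorithm}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} We give a short proof of the almost sure
convergence theorem of Wen, Yue, Tang and Peng for the inertial
Krasnosel'skii--Mann iteration with randomly activated blocks. After a change
of variable, a sum of two squared distances is a supermartingale, and the
theorem follows from this one fact. The proof covers a wider range of
parameters and does not need the inertial coefficients to be monotone.
Examples show that one residual in the original statement must be evaluated at
the extrapolated point, and that the primal-dual application drawn from the
theorem fails as stated.

\medskip
\noindent\textbf{MR(2000) Subject Classification} 47H09, 90C25

\section{Introduction}

Many splitting methods for monotone inclusions and convex minimization are
fixed point iterations. On large problems it is common to update only a random
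set of coordinates at each step, and to evaluate the operator at an
extrapolated point $w_n=x_n+\alpha_n(x_n-x_{n-1})$. Extrapolation complicates
the analysis, because the distance from $x_n$ to a solution $y$ need no longer
decrease, even on average.

Combettes and Pesquet \cite{CP} treated random blocks without inertia, and
Bo\c{t}, Csetnek and Hendrich \cite{BCH} treated inertia without randomness.
Wen, Yue, Tang and Peng \cite{W} combined the two. Their main result is an
almost sure convergence theorem, stated for an abstract stochastic scheme
\cite[Theorem 2.1]{W} and for block-coordinate iterations of quasinonexpansive
operators \cite[Theorem 3.2]{W}.

Their argument takes its central estimate from \cite{BCH}. It follows the
method of Alvarez and Attouch \cite{AA}, which rests on an energy of the type
\begin{equation}\label{old}
\|x_n-y\|^2-\alpha_n\|x_{n-1}-y\|^2+\mu_n\|x_n-x_{n-1}\|^2 .
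\end{equation}
The simplest deterministic proof that we know, due to Maul\'en, Fierro and
Peypouquet \cite{MFP}, uses such an energy. So do Rold\'an and Vega \cite{RV}
and, for a stochastic forward-backward-forward method, Cui, Shanbhag, Staudigl
and Vuong \cite{CSSV}. The method has three stages. One shows that \eqref{old}
decreases, using the monotonicity of $(\alpha_n)$. One then bounds it from
below, in spite of its negative term. Finally, one recovers the convergence of
$\|x_n-y\|$ by a further argument.

In this paper we replace \eqref{old} by
\begin{equation}\label{V}
V_n(y)=\|z_n-y\|^2+\|z_n-x_n\|^2,
\end{equation}
where $z_n$ is the point at which the iterates would come to rest if inertia
alone acted from time $n$ on. One expansion of squares shows that $V_n(y)$
decreases in conditional mean, by an amount that controls both the residual
and $\|z_n-x_n\|^2$. The other two stages then disappear: $V_n(y)$ is
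nonnegative by definition, and its limit is the limit of $\|x_n-y\|^2$. Beyond
elementary Hilbert space facts, we use only the convergence of nonnegative
supermartingales.

The point $z_n$ is not new. It is familiar from accelerated and heavy ball
methods for minimization \cite{BT,GFJ}, and the coefficients that define it for
general $(\alpha_n)$ are those of Attouch and Cabot \cite{AC1,AC2}. Our
contribution is the estimate \eqref{key} for the energy \eqref{V}. The passage
from distances to weak convergence is Opial's argument in the stochastic form
of \cite{CP}, and the weighted norm in Section 3 also comes from \cite{CP}.
Both steps are written out below.

Section 2 proves the abstract theorem and Section 3 its block-coordinate form.
One correction is unavoidable. The assertion $\bT_n\bx_n-\bx_n\to0$ printed in
\cite[Theorem 3.2]{W} is false for general quasinonexpansive operators (Remark
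\ref{residual}). We prove it for nonexpansive operators, and in general we
prove $\bT_n\bw_n-\bw_n\to0$, which is also the conclusion reached in the proof
in \cite{W}. The last two sections concern applications and play no part in the
main proof. Section 4 derives the forward-backward algorithm with a
block-diagonal preconditioner. Section 5 shows that this restriction cannot
simply be dropped, and that the primal-dual result \cite[Theorem 5.1]{W} is
false as stated.

\section{Fej\'er monotonicity of stochastic inertial iterations}

\begin{nota}
Throughout, $H$ is a separable real Hilbert space and $(\Omega,\mathcal F,P)$
is a probability space. For $H$-valued random variables $(x_n)_{n\ge0}$, put
$\X_n=\sigma(x_0,\dots,x_n)$. As in \cite{CP}, $\mathfrak W(x_n)$ and
$\mathfrak S(x_n)$ are the sets of weak and of strong sequential cluster
points.\footnote{These are $\mathfrak Q$ and $\mathfrak Y$ as used in the lemmas
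and theorems of \cite{W}. The words ``weak'' and ``strong'' are interchanged in
\cite[Notation 2.1]{W}.} Iterations start at $n=1$ from $x_0,x_1$. We take
conditional expectations only of nonnegative variables, so no integrability is
assumed.
\end{nota}

Set $\kappa(a)=1+a(1+a)/(1-a)^2$ for $0\le a<1$. Our condition on the real
sequences $(\alpha_n)$ and $(\lambda_n)$ is
\begin{equation}\label{par}
0\le\alpha_n\le\alpha<1,\qquad
0<\lambda\le\lambda_n\le\bar\lambda<1/\kappa(\alpha)\qquad(n\ge1).
\end{equation}
The threshold $1/\kappa(\alpha)$ is known from the deterministic theory, see
\cite[(18)]{MFP}. The first lemma serves only to check that the parameters of
\cite{W} satisfy \eqref{par}.

\begin{lem}\label{compare}
Let $0\le\alpha<1$, $\delta,\tau>0$ and $Q=\alpha(1+\alpha)+\alpha\delta+\tau$.
If $\bar\lambda=\frac{\delta-\alpha Q}{\delta(1+Q)}$, the upper bound imposed on
$\lambda_n$ in \cite{W}, is positive, then $\bar\lambda<1/\kappa(\alpha)$.
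\end{lem}

\begin{proof}
Put $s=\alpha+\delta\bar\lambda$, so that $\delta(1-\bar\lambda)=Qs>0$. Since
$s+s^{-1}\ge2$,
\[
(1-\bar\lambda)(1-\alpha)^2\ge(1-\bar\lambda)(s-\alpha)(s^{-1}-\alpha)
=\bar\lambda\bigl(Q-\alpha\delta(1-\bar\lambda)\bigr)
>\bar\lambda\alpha(1+\alpha).\qedhere
\]
\end{proof}

\begin{lem}[Robbins and Siegmund \cite{RS}]\label{super}
Let $V_n$ and $\xi_n$ be $\X_n$-measurable with values in $[0,+\infty)$, and
suppose that $\E(V_{n+1}|\X_n)+\xi_n\le V_n$ P-a.s.\ for all $n\ge1$. Then,
P-a.s., $(V_n)$ has a finite limit and $\sum_n\xi_n<+\infty$.
\end{lem}

This is the convergence theorem for nonnegative supermartingales, applied to
$V_n+\sum_{k<n}\xi_k$ on each of the events $\{V_1\le N\}$.

\begin{thm}\label{main}
Let $D\subset H$ be nonempty, and let $(x_n)_{n\ge0}$ and $(t_n)_{n\ge1}$ be
$H$-valued random variables. Assume that:
\begin{itemize}
\item[(i)] $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and
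$x_{n+1}=w_n+\lambda_n(t_n-w_n)$ for $n\ge1$;
\item[(ii)] the parameters satisfy \eqref{par};
\item[(iii)] $\E(\|t_n-y\|^2|\X_n)\le\|w_n-y\|^2$ P-a.s., for each $y\in D$ and
$n\ge1$.
\end{itemize}
Then, P-a.s., $(x_n)$ is bounded, $w_n-x_n\to0$, and
\[
\sum_{n\ge1}\E(\|t_n-w_n\|^2|\X_n)<+\infty .
\]
If also
\begin{itemize}
\item[(iv)] $\mathfrak W(x_n)\subset D$ P-a.s.,
\end{itemize}
then $(x_n)$ has P-a.s.\ a weak limit $\hat x$, which is a $D$-valued random
variable. The convergence is P-a.s.\ strong if, in addition,
\begin{itemize}
\item[(v)] $\mathfrak S(x_n)\ne\emptyset$ P-a.s.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1. The change of variable.} The numbers
\[
c_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots\qquad(n\ge0)
\]
lie in $[1,1/(1-\alpha)]$ and satisfy $c_{n-1}=1+\alpha_nc_n$. Define the
$\X_n$-measurable point
\[
z_n=x_{n-1}+c_{n-1}(x_n-x_{n-1})=x_n+c_n(w_n-x_n).
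\]
With $\beta_n=1-1/c_n\in[0,\alpha]$, these two expressions give
\begin{equation}\label{convex}
x_{n+1}=\beta_nx_n+(1-\beta_n)z_{n+1},\qquad
w_n=\beta_nx_n+(1-\beta_n)z_n .
\end{equation}

\emph{Step 2. The energy inequality.} By \eqref{par} we can fix
$a\in(\alpha,1)$ with $\kappa(a)\bar\lambda<1$. Let $y\in D$, let $V_n=V_n(y)$
be given by \eqref{V}, and write
\[
\beta=\beta_n,\qquad u=z_n-x_n,\qquad e=z_{n+1}-z_n .
\]
By \eqref{convex}, we have $z_n=w_n+\beta u$, $z_{n+1}-x_{n+1}=\beta(u+e)$ and
$e=c_n\lambda_n(t_n-w_n)$. We expand the squares, and then use the convexity
inequality $\|u+e\|^2\le\|u\|^2/a+\|e\|^2/(1-a)$:
\begin{align*}
V_{n+1}-V_n
&=2\langle w_n-y+\beta u,e\rangle+\|e\|^2+\beta^2\|u+e\|^2-\|u\|^2\\
&=2\langle w_n-y,e\rangle+(1-\beta)\|e\|^2
  +(1+\beta)\bigl(\beta\|u+e\|^2-\|u\|^2\bigr)\\
&\le2\langle w_n-y,e\rangle
  +\Bigl(1-\beta+\frac{\beta(1+\beta)}{1-a}\Bigr)\|e\|^2
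  -\Bigl(1-\frac\alpha a\Bigr)\|u\|^2 .
\end{align*}
As $\beta\le a$, the coefficient of $\|e\|^2$ is at most
$(1-\beta)\kappa(a)=\kappa(a)/c_n$. The two terms containing $e$ therefore add
up to at most
\[
c_n\lambda_n\bigl(\|t_n-y\|^2-\|w_n-y\|^2
-(1-\kappa(a)\lambda_n)\|t_n-w_n\|^2\bigr).
\]
Hence, with $\eta=\min\{1-\alpha/a,\ \lambda(1-\kappa(a)\bar\lambda)\}>0$,
\begin{equation}\label{key}
V_{n+1}+\eta\|z_n-x_n\|^2+\eta\|t_n-w_n\|^2
\le V_n+c_n\lambda_n\bigl(\|t_n-y\|^2-\|w_n-y\|^2\bigr).
\end{equation}

\emph{Step 3. Convergence.} Move the finite, $\X_n$-measurable term
$c_n\lambda_n\|w_n-y\|^2$ to the left of \eqref{key}, condition on $\X_n$, and
use (iii). This gives
\[
\E(V_{n+1}|\X_n)+\eta\|z_n-x_n\|^2+\eta\,\E(\|t_n-w_n\|^2|\X_n)\le V_n .
\]
By Lemma \ref{super}, P-a.s.\ the series in the statement is finite,
$z_n-x_n\to0$, and $V_n$ converges. Thus $w_n-x_n=(z_n-x_n)/c_n\to0$ and, by
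\eqref{V}, $\|x_n-y\|$ converges. In particular $(x_n)$ is bounded.

Apply this to each $y$ in a countable dense subset of $D$. Since $\|x_n-y\|$ is
$1$-Lipschitz in $y$, outside a single null set it converges for every
$y\in D$. Fix such an outcome at which (iv) holds. If
$y,y'\in\mathfrak W(x_n)$, then
\[
2\langle x_n,y-y'\rangle=\|x_n-y'\|^2-\|x_n-y\|^2+\|y\|^2-\|y'\|^2
\]
converges, so $\langle y,y-y'\rangle=\langle y',y-y'\rangle$ and $y=y'$. The
bounded sequence $(x_n)$ thus converges weakly to some $\hat x\in D$. The limit
is measurable because its coordinates in an orthonormal basis are. Finally, a
strong cluster point can only be $\hat x$, so under (v) the convergent sequence
$\|x_n-\hat x\|$ has limit $0$.
\end{proof}

\section{The stochastic inertial block-coordinate fixed point algorithm}

\begin{nota}
Let $\bH=H_1\oplus\cdots\oplus H_m$ be an orthogonal sum of separable real
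Hilbert spaces, with elements $\bx=(x_1,\dots,x_m)$. Put
$\X_n=\sigma(\bx_0,\dots,\bx_n)$ and $M=\{0,1\}^m\setminus\{\mathbf 0\}$. We
call $\bT\colon\bH\to\bH$ \emph{quasinonexpansive} when
$\|\bT\bx-\bv\|\le\|\bx-\bv\|$ for all $\bx\in\bH$ and $\bv\in\Fix\bT$, and
\emph{nonexpansive} when it is $1$-Lipschitz.
\end{nota}

\begin{thm}\label{block}
Let $\bT_n=(T_{i,n})_{1\le i\le m}$, $n\in\mathbb N$, be measurable
quasinonexpansive operators on $\bH$. Take $\bH$-valued random variables
$\bx_0,\bx_1$ and identically distributed $M$-valued random variables
$(\varepsilon_n)_{n\in\mathbb N}$. For $n\ge1$, set
\begin{equation}\label{alg}
\begin{cases}
\bw_n=\bx_n+\alpha_n(\bx_n-\bx_{n-1}),\\
x_{i,n+1}=w_{i,n}+\varepsilon_{i,n}\lambda_n(T_{i,n}\bw_n-w_{i,n}),
\quad i=1,\dots,m.
\end{cases}
\end{equation}
Assume that:
\begin{itemize}
\item[(i)] $\bD=\bigcap_n\Fix\bT_n\ne\emptyset$;
\item[(ii)] $\varepsilon_n$ is independent of $\X_n$ for each $n$;
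\item[(iii)] $p_i=P[\varepsilon_{i,0}=1]>0$ for each $i$;
\item[(iv)] the parameters satisfy \eqref{par}.
\end{itemize}
Then, P-a.s., $(\bx_n)$ is bounded and $\sum_n\|\bT_n\bw_n-\bw_n\|^2<+\infty$.
When the $\bT_n$ are nonexpansive, $\bT_n\bx_n-\bx_n\to0$ P-a.s.\ as well.

In the general case, if
\begin{itemize}
\item[(v)] $\mathfrak W(\bx_n)\subset\bD$ P-a.s.,
\end{itemize}
then $(\bx_n)$ has P-a.s.\ a weak limit $\hat\bx$, which is a $\bD$-valued
random variable. The convergence is P-a.s.\ strong if, in addition,
\begin{itemize}
\item[(vi)] $\mathfrak S(\bx_n)\ne\emptyset$ P-a.s.
\end{itemize}
\end{thm}

\begin{proof}
Give $\bH$ the equivalent Hilbert norm $\tn{\bx}^2=\sum_ip_i^{-1}\|x_i\|^2$.
Put $t_{i,n}=w_{i,n}+\varepsilon_{i,n}(T_{i,n}\bw_n-w_{i,n})$, so that
$\bx_{n+1}=\bw_n+\lambda_n(\bt_n-\bw_n)$. Given $\X_n$, the block $t_{i,n}$ is
$T_{i,n}\bw_n$ with probability $p_i$ and $w_{i,n}$ otherwise. Hence, for every
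$\X_n$-measurable $\bv$,
\[
\E(\tn{\bt_n-\bv}^2|\X_n)
=\tn{\bw_n-\bv}^2+\|\bT_n\bw_n-\bv\|^2-\|\bw_n-\bv\|^2 .
\]
For $\bv\in\bD$ the right side is at most $\tn{\bw_n-\bv}^2$, so Theorem
\ref{main} applies in $(\bH,\tn{\cdot})$. For $\bv=\bw_n$ it equals
$\|\bT_n\bw_n-\bw_n\|^2$, which identifies the series in that theorem. Lastly,
for nonexpansive $\bT_n$,
\[
\|\bT_n\bx_n-\bx_n\|\le\|\bT_n\bw_n-\bw_n\|+2\|\bw_n-\bx_n\|\to0
\quad\text{P-a.s.}\qedhere
\]
\end{proof}

\begin{rmk}\label{residual}
Under (v) and (vi) we also have
$\|\bT_n\bx_n-\bx_n\|\le2\|\bx_n-\hat\bx\|\to0$. But this limit does not follow
from (i)--(iv), even with the parameters of \cite{W}. Take $m=1$,
$\bH=\mathbb R$, $\lambda_n=1/2$, $\alpha_1=0$, and $\alpha_n=1/10$ for
$n\ge2$. These values are admissible in \cite{W} with $\delta=1$ and
$\tau=1/25$, which give $\bar\lambda=0.78$. Define a Borel map $T$ by
\[
T\bigl(1+(1-\alpha_n)2^{-n}\bigr)=1+\alpha_n2^{-n}\quad(n\ge1),
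\qquad Tx=0\ \text{ at all other points}.
\]
Since $|Tx|<|x|$ for $x\ne0$, the map $T$ is quasinonexpansive with
$\Fix T=\{0\}$. From $x_0=2$ and $x_1=3/2$, the iteration gives
$w_n=1+(1-\alpha_n)2^{-n}$ and $x_n=1+2^{-n}$. For $n\ge2$, the point $x_n$ is
none of the $w_k$. Thus $Tx_n-x_n=-x_n\to-1$.
\end{rmk}

\section{The forward-backward algorithm with a block-diagonal preconditioner}

We use the terminology of \cite{BC}. In particular,
$J_{\bA}=(\bI+\bA)^{-1}$, and $\bB$ is $\mu$-cocoercive when
$\langle\bx-\bv,\bB\bx-\bB\bv\rangle\ge\mu\|\bB\bx-\bB\bv\|^2$ for all
$\bx,\bv$.

\begin{thm}\label{fb}
Let $\bA$ be maximally monotone on $\bH$, and let
$\bL=L_1\oplus\cdots\oplus L_m$ be bounded, self-adjoint and strongly positive.
Let $\bB\colon\bH\to\bH$ be such that $\bL^{1/2}\bB\bL^{1/2}$ is
$\mu$-cocoercive and $\bD=\operatorname{zer}(\bA+\bB)\ne\emptyset$. Run
\eqref{alg} with
\[
\bT_n=J_{\theta_n\bL\bA}(\bI-\theta_n\bL\bB),\qquad
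0<\inf_n\theta_n\le\sup_n\theta_n<2\mu,
\]
under conditions (ii)--(iv) of Theorem \ref{block}. Then $(\bx_n)$ has P-a.s.\
a weak limit, which is a $\bD$-valued random variable.
\end{thm}

\begin{proof}
The blocks stay orthogonal for the inner product
$\langle\bx,\bL^{-1}\bv\rangle$. For this inner product $\bL\bA$ is maximally
monotone and $\bL\bB$ is $\mu$-cocoercive, so $\bT_n$ is nonexpansive, and
$\Fix\bT_n=\bD$. By Theorem \ref{block}, $\bq_n=\bT_n\bx_n$ satisfies
$\bq_n-\bx_n\to0$ P-a.s. Since $\bB$ is Lipschitz,
\[
(\bA+\bB)\bq_n\ni\theta_n^{-1}\bL^{-1}(\bx_n-\bq_n)+\bB\bq_n-\bB\bx_n\to0 .
\]
The sum of a maximally monotone operator and an everywhere defined monotone
Lipschitz operator is maximally monotone, so its graph is sequentially
weak-strong closed \cite{BC}. Condition (v) of Theorem \ref{block} follows.
\end{proof}

\section{On the primal-dual applications}

In \cite[Theorem 4.1]{W} the preconditioner need not be block-diagonal, and the
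primal-dual results \cite[Theorems 5.1 and 5.4]{W} depend on this. The blocks
are then not orthogonal in the new metric, so Theorem \ref{block} does not
apply. In fact the conclusions can fail.

In the notation of \cite[Theorem 5.1]{W}, take one primal and one dual block,
both equal to $\mathbb R$, and
\[
A=C=0,\quad B^{-1}=\tilde D^{-1}=0,\quad L=1,\quad F=R=\tfrac12,\quad
\alpha_n=0,\quad\lambda_n=\tfrac12 .
\]
This is the case $f=h=0$, $g=l=\iota_{\{0\}}$ of \cite[Theorem 5.4]{W}, and
$(0,0)$ is a solution. The step size condition holds because
$\|R^{1/2}LF^{1/2}\|<1$ and the operators $C$ and $\tilde D^{-1}$ are
cocoercive with every constant.\footnote{See \cite[Lemma 4.3]{PR}, to which
\cite{W} refers for this condition. The inverse sign on $\tilde D$ is missing
from the hypothesis as printed in \cite[Theorem 5.1]{W}.} Activate the primal
block at every step. Activate the dual block according to independent Bernoulli
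variables $\varepsilon_n$ of mean $\rho>0$. This rule is admissible, and the
algorithm \cite[(5.7)]{W} becomes
\begin{equation}\label{pd}
x_{n+1}=x_n-\tfrac14y_n,\qquad y_{n+1}=y_n+\tfrac14\varepsilon_n(x_n-y_n).
\end{equation}
It is also the iteration of Theorem \ref{fb} for $\bA(x,y)=(y,-x)$, $\bB=0$,
$\theta_n=1$ and the non-diagonal choice $\bL^{-1}(x,y)=(2x-y,2y-x)$.

\begin{prop}\label{counter}
Let $(x_1,y_1)=(0,1)$. For all sufficiently small $\rho>0$, the sequence
$(y_n)$ in \eqref{pd} is unbounded with positive probability.
\end{prop}

\begin{proof}
Let $n_1<n_2<\cdots$ be the times at which $\varepsilon_n=1$. Put
$N_k=n_{k+1}-n_k$, $(X_k,Y_k)=(x_{n_k+1},y_{n_k+1})$ and $Y_0=1$. The variable
$N_k$ is geometric with parameter $\rho$ and is independent of
$(Y_{k-1},Y_k)$. From \eqref{pd} we get $16Y_k=4X_k+13Y_{k-1}$ and
$4X_{k+1}=4X_k-N_kY_k$, whence
\[
16Y_{k+1}=(29-N_k)Y_k-13Y_{k-1}\qquad(k\ge1).
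\]
Let $r_k=\max\{|Y_{k-1}|,|Y_k|\}$. Reading the recurrence forwards and
backwards shows that $r_k>0$ and that $g_k=\log(r_{k+1}/r_k)$ satisfies
$|g_k|\le\log(4N_k)$. The $L^2$ norm $\sigma$ of $\log(4N_k)$ does not depend
on $k$, and is $O(\log(1/\rho))$ as $\rho\to0$.

Given $(Y_{k-1},Y_k)$, the inequality $|Y_{k+1}|<2|Y_k|$ holds for at most $64$
values of $N_k$, each of probability at most $\rho$. So for each $k\ge2$,
outside an event of probability at most $128\rho$, we have
$|Y_{k+1}|\ge2|Y_k|\ge4|Y_{k-1}|$ and hence $g_k\ge\log2$. By the
Cauchy--Schwarz inequality,
\[
\E g_k\ge(1-128\rho)\log2-\sigma\sqrt{128\rho}\ge\tfrac12
\]
when $\rho$ is small. Thus $S_k=k^{-1}\log(r_{k+2}/r_2)$ has mean at least
$1/2$ and $L^2$ norm at most $\sigma$. If $(y_n)$ were bounded P-a.s., then
$\max\{S_k,0\}$ would tend to $0$ P-a.s., and in mean by uniform integrability.
This contradicts $\E S_k\ge1/2$.
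\end{proof}

\begin{rmk}
We close by matching the results above with earlier ones.
\begin{itemize}
\item[(i)] By Lemma \ref{compare}, Theorem \ref{main} contains
\cite[Theorem 2.1]{W}, where $D$ is a closed affine set containing the
iterates. Theorem \ref{block} contains \cite[Theorem 3.2]{W}, with the one
correction forced by Remark \ref{residual}.
\item[(ii)] The assumptions of \cite{W,BCH} that $(\alpha_n)$ is nondecreasing
and that $\alpha_1=0$ are not needed. For instance, when $\lambda_n=1/2$, every
nonnegative sequence with $\sup_n\alpha_n<1/3$ is allowed.
\item[(iii)] For $\alpha=0$, Theorem \ref{block} is the error-free case of
\cite[Theorem 3.2]{CP}.
\item[(iv)] Proposition \ref{counter} involves no inertia. It therefore also
applies to Proposition 3.1 in the arXiv version of \cite{PR}, on which
\cite[Theorem 4.1]{W} is modelled.
\end{itemize}
\end{rmk}

\end{document}
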